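# Optimal Sketches for Constant Time SVD: The Rows That Must Be Read and the Rows That Must Be Kept

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ConstantTimeSVD algorithm of Drineas, Kannan, and Mahoney forms a matrix $C$ from $c$ rescaled columns of $A$, and then a matrix $W$ from $w$ rescaled rows of $C$. From the SVD of $W$ it describes at most $k$ nearly orthonormal vectors $\tilde H$ with

$$\|A-\tilde H\tilde H^TA\|_2^2\le\|A-A_k\|_2^2+\epsilon\|A\|_F^2 .$$

Their analysis uses $O(1/\epsilon^4)$ rows. We ask how many rows must be read to find such a description, and how many must be kept in $W$ to carry it. The two answers differ.

For $k\le1/\epsilon$, the number that must be read is $\Theta\big(\log(2k)/(k\epsilon^2)+k/\epsilon\big)$, which first falls and then rises with $k$. A one-line change to the algorithm attains this bound, and no adaptive algorithm does better.

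The number that must be kept, in the worst case over $k$, is $\Theta(\epsilon^{-3/2})$. Every matrix has a rescaled submatrix with $O(\epsilon^{-3/2})$ rows and columns that serves all ranks at once, and it can be found in three passes with constant additional memory. The exponent $3/2$ cannot be lowered by any choice of rows, columns, or weights, nor by any function applied to the singular values of $W$.

## 1 Introduction

We study low-rank approximations to a matrix $A\in\mathbb R^{m\times n}$ that are described by a submatrix of size independent of $m$ and $n$. Frieze, Kannan, and Vempala [15] introduced these descriptions. Drineas, Kannan, and Mahoney [13] showed how to compute them in three passes and constant additional space.

Let $C$ consist of $c$ rescaled columns of $A$, and let $W$ consist of $w$ rescaled rows of $C$. If $z^t$ is the $t$-th right singular vector of $W$, then $\tilde h^t=Cz^t/\sigma_t(W)$ stands in for the $t$-th left singular vector of $A$. The ConstantTimeSVD algorithm of [13] collects at most $k$ of these vectors in a matrix $\tilde H$. With $c,w=O(1/\epsilon^4)$, whatever the value of $k$, it achieves

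$$\|A-\tilde H\tilde H^TA\|_2^2\le\|A-A_k\|_2^2+\epsilon\|A\|_F^2. \tag{1}$$

The rows of $W$ have two jobs here. They must locate a good subspace. They must also normalize a basis of it, since the $\tilde h^t$ are too long to be orthonormalized in constant time. In this paper we determine what these jobs cost, in two senses.

First, we count the rows that must be *read* when the length-squared probabilities are supplied. For $k\le 1/\epsilon$ the answer is

$$\Theta\left(\frac{\log 2k}{k\epsilon^2}+\frac k\epsilon\right)$$

(Theorems 3 and 4). The first term pays for the subspace and the second for the normalization. The cheapest rank is therefore near $\epsilon^{-1/2}$, and both ends of the range cost $1/\epsilon^2$.

Second, we count the rows that must be *kept* when rows, columns, and weights may be chosen at will. The worst case over $k$ is $\Theta(\epsilon^{-3/2})$ (Theorems 5 and 6).

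Along the way we show that the unmodified algorithm of [13] needs only about the square root of its stated number of samples, in both norms (Theorem 2). Figure 1 collects these results.

| rows needed for: | Ref. [13] | rows read | rows kept |
|---|---|---|---|
| spectral norm, one rank $k\le 1/\epsilon$ | $1/\epsilon^4$ | $\Theta\big(\frac{\log 2k}{k\epsilon^2}+\frac k\epsilon\big)$ | $O(\epsilon^{-3/2})$ and $\Omega(k\min\{k,\epsilon^{-1/2}\})$ |
| spectral norm, all ranks | $1/\epsilon^4$ | $\Theta(1/\epsilon^2)$ | $\Theta(\epsilon^{-3/2})$ |
| Frobenius norm | $k^2/\epsilon^4$ | $O\big(\frac k{\epsilon^2}+\frac{k\log k}{\epsilon}\big)$ | not treated |

Figure 1: Summary of row complexity

Much of the work since [13] concerns a single level of sampling followed by an exact projection. Rudelson and Vershynin [19] bounded the spectral error in terms of the stable rank. Boutsidis, Drineas, and Magdon-Ismail [6] selected columns whose span is nearly optimal, and Cohen et al. [9] selected columns that preserve all projection costs. For one level, the term $\log(2k)/(k\epsilon^2)$ follows readily from regularized spectral bounds of the kind used in [10, 11]. Bar-Yossef [3] proved information-theoretic lower bounds for the Frobenius norm, and Theorem 4 is in the same spirit.

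Two-level sketches reappeared in the work of Tang [20] and of Chia et al. [8], who analyze general expressions $Cf(W^TW)C^T$ under independent sampling. Related algorithms with other guarantees appear in [2, 5, 7]. We know of no earlier two-level bound for (1) below $1/\epsilon^2$ rows.

That number is a barrier for any argument that makes $\|W^TW-C^TC\|_2\le\epsilon\|C\|_F^2$. Cohen, Nelson, and Woodruff [11] achieve this with $O(1/\epsilon^2)$ chosen rows, and a long matrix with rows $e_0+e_j$ shows that fewer will not do. Our sketches allow a larger error, but only in directions where it acts at second order.

To choose rows we use spectral sparsification [4] with exact linear constraints, developed in [18, 16, 17]. The proof of Lemma 6 uses two barriers, a quadratic term, and a radial variation, as does Friedland [14]. We include it because we need the trace in place of the dimension, as in [11].

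Section 2 describes where these sketches are used, and Section 3 reviews background. Section 4 proves the general lemmas. Section 5 treats the rows that must be read, and Section 6 the rows that must be kept. Section 7 concludes.

## 2 Some Applications

### 2.1 Local Access to Singular Vectors

Once $W$ is stored, any row of $\tilde H$ can be computed from $c$ entries of the same row of $A$. A document or a user can thus be embedded without consulting the rest of the data. The dimensions of $W$ govern the storage and the cost of each such query.

### 2.2 Quantum-Inspired Algorithms

The algorithms of [20, 8] cannot afford to write down a vector of length $m$, so they represent spectral projections in the form $Cf(W^TW)C^T$. Our lower bounds apply to this representation whenever it is required to satisfy (1).

## 3 Review of Relevant Background

### 3.1 Review of Linear Algebra

We write $|x|$ for Euclidean length and $A_k$ for a best rank $k$ approximation to $A$. Singular values $\sigma_t$ and eigenvalues $\lambda_t$ are in decreasing order, and are zero when $t$ exceeds the dimension. Logarithms are natural. Running times count arithmetic operations and treat eigendecompositions as exact.

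For a positive semidefinite $M$, let $\Pi_\theta(M)$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue greater than $\theta$. Its rank is at most $\mathbf{Tr}(M)/\theta$.

For positive semidefinite $M$ and $\hat M=M+E$, we write $\hat M\approx_{\rho,\mu}M$ if

$$-\rho(M+\mu I)\preceq E\preceq\rho(M+\mu I).$$

With $|x|_\mu^2=x^T(M+\mu I)x$, this implies

$$|x^TEy|\le\rho\,|x|_\mu|y|_\mu,\qquad|\lambda_t(\hat M)-\lambda_t(M)|\le\rho(\lambda_t(M)+\mu). \tag{2}$$

If $\rho\le1/8$, it also implies

$$M+\mu I\preceq\tfrac87(\hat M+\mu I),\qquad M\preceq\tfrac87(\hat M+\rho\mu I). \tag{3}$$

Call a unit vector $z$ *$t$-low* for $M$ if $|Mz|^2\le t\,z^TMz$. By the Cauchy-Schwarz inequality, such a vector has $z^TMz\le t$. Any unit vector spanned by eigenvectors with eigenvalues at most $t$ is $t$-low.

### 3.2 Review of the ConstantTimeSVD Algorithm

A *sketch* of $A$ is a pair $(C,W)$. Here $C=AR$, each of the $c$ columns of $R$ is a positive multiple of a coordinate vector, and each of the $w$ rows of $W$ is a positive multiple of a row of $C$.

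For $\ell\le\operatorname{rank}(W)$, let $Z$ hold the top $\ell$ right singular vectors of $W$, and let the diagonal matrix $\Sigma$ hold the corresponding singular values. Define

$$G=C^TC,\qquad E=W^TW-G,\qquad \tilde H=CZ\Sigma^{-1},$$
$$T=\tilde H\tilde H^T,\qquad Q=I-ZZ^T,\qquad Y=EZ\Sigma^{-1}.$$

Let $P$ be the orthogonal projection onto the range of $\tilde H$. Note that

$$\tilde H^T\tilde H-I=-\Sigma^{-1}Z^TEZ\Sigma^{-1}. \tag{4}$$

ConstantTimeSVD draws the columns of $C$, and then the rows of $W$, independently with probabilities proportional to squared length. At each level it rescales the samples to equal length so that the Frobenius norm is preserved. It sets

$$\ell=\min\big\{k,\ \#\{t:\sigma_t^2(W)\ge\gamma\|W\|_F^2\}\big\}, \tag{5}$$

with $\gamma=\epsilon/100$ for the spectral norm and $\gamma=\epsilon/(100k)$ for the Frobenius norm. It makes three passes over $A$, and its additional space and time are polynomial in $c$ and $w$ [13].

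Throughout, $0<\epsilon\le1$ and $\bar k=\min\{k,1/\epsilon\}$. Except in Lemma 5 and Section 6.4, we scale so that $\|A\|_F=1$.

### 3.3 Review of Sampling and Counting Bounds

Each level of length-squared sampling has the following form.

**Theorem 1** *Let $a$ be a random unit vector, let $M=\mathbf E[aa^T]$, and let $\hat M$ be the average of $s$ independent copies of $aa^T$.*

*(a) For any fixed $B$, $\mathbf E\|(\hat M-M)B\|_F^2\le\mathbf{Tr}(B^TMB)/s$.*

*(b) There is an absolute constant $K_0$ with the following property. If $0<\mu\le1$ and $\rho=K_0\sqrt{\log(2e/\mu)/(\mu s)}\le1$, then $\hat M\approx_{\rho,\mu}M$ with probability at least $0.99$.*

Part (a) bounds a variance by a second moment. Part (b) is the intrinsic-dimension matrix Bernstein inequality [21, Chapter 7], applied after conjugating by $(M+\mu I)^{-1/2}$. The centered summands then have norm at most $1/(\mu s)$, and the variance is dominated by a matrix of norm $1/(\mu s)$ and intrinsic dimension at most $1+1/\mu$.

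The lower bounds use three standard facts.

- *Fano's inequality.* Suppose that a parameter is uniform on $N$ values, and that the data determine a list of at most $V$ values which contains it with probability at least $0.85$. Then the mutual information is at least $0.85\log(N/V)-0.43$.
- A Hamming ball of radius $d/8$ in $\{\pm1\}^d$ has at most $2^{0.55d}$ points.
- *Warren's theorem* [22, 1]. If $N\ge\nu$, then $N$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(8edN/\nu)^\nu$ sign patterns in $\{-,0,+\}^N$.

## 4 General Lemmas

We first separate the error of the subspace from the error of the normalization. In [13] the two are combined by the triangle inequality. They are in fact orthogonal, and the second is governed by $Y$.

**Lemma 1** *Let $\xi=2,F$.*

*(a) For any $B$, $\|(I-T)B\|_\xi^2\le\|(I-P)B\|_\xi^2+\|(P-T)B\|_\xi^2$.*

*(b) $\|(I-P)C\|_\xi\le\|CQ\|_\xi$, and every unit vector $v$ with $Pv=0$ is $\|CQ\|_2^2$-low for $CC^T$.*

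*(c) If $\|\tilde H^T\tilde H-I\|_2\le1/2$, then $\|P-T\|_2\le1/2$ and $\|(P-T)C\|_\xi^2\le8\|Y\|_\xi^2$.*

*Proof:* Since $PT=TP=T$, we have $(I-T)^2=(I-P)+(P-T)^2$, which gives (a).

For (b), note that $(I-P)C=(I-P)CQ$. If $Pv=0$, then $Z^TC^Tv=0$, so $|CC^Tv|=|CQC^Tv|\le\|CQ\|_2|C^Tv|$.

The first claim in (c) holds because $T$ and $\tilde H^T\tilde H$ have the same nonzero eigenvalues. For the second, $\tilde H^TC=\Sigma^{-1}Z^TG=\Sigma Z^T-Y^T$. Hence $(I-T)C=CQ+\tilde HY^T$ and $\tilde H^TCQ=-Y^TQ$. Applying $P=\tilde H(\tilde H^T\tilde H)^{-1}\tilde H^T$ gives

$$(P-T)C=\tilde HY^T-\tilde H(\tilde H^T\tilde H)^{-1}Y^TQ .$$

Both $\tilde H$ and $\tilde H(\tilde H^T\tilde H)^{-1}$ have spectral norm at most $\sqrt2$. ◇

Second, we bound the parts of $Y$ and $Z$ that lie low in the spectrum of $G$.

**Lemma 2** *Suppose that $W^TW\approx_{\rho,\mu}G$ with $\rho\le1/8$, and that $\Sigma^2\succeq(\mu/2)I$. Let $\theta\ge0$ and $\Pi=\Pi_\theta(G)$.*

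*(a) $\|(G+\mu I)^{1/2}Z\Sigma^{-1}\|_2\le2$ and $\|\tilde H^T\tilde H-I\|_2\le1/2$.*

*(b) $\|(I-\Pi)Y\|_2\le2\rho\sqrt{\theta+\mu}$.*

*(c) If $\Sigma^2\succeq(\theta+g)I$ with $g>0$, then $\|(I-\Pi)Z\Sigma^{-1}\|_2\le2\rho\sqrt{\theta+\mu}/g$.*

*(d) If also $CC^T\approx_{\rho,\mu}AA^T$, then $\|A-TA\|_2^2\le\|(I-P)A\|_2^2+10\|Y\|_2^2+2\rho\mu$.*

*Proof:* By (3),

$$\Sigma^{-1}Z^T(G+\mu I)Z\Sigma^{-1}\preceq\tfrac87(I+\mu\Sigma^{-2})\preceq4I.$$

With (2) and (4), this gives (a) and (b).

Part (c) is the argument of Davis and Kahan [12]. Let $V=(I-\Pi)Z\Sigma^{-1}$. From $(G+E)Z=Z\Sigma^2$ we get $V\Sigma^2=GV+(I-\Pi)Y$. Thus $(\theta+g)\|V\|_2\le\theta\|V\|_2+\|(I-\Pi)Y\|_2$.

For (d), inequality (3) and Lemma 1(c) give $\|(P-T)A\|_2^2\le\frac87(8\|Y\|_2^2+\rho\mu)$. Now apply Lemma 1(a). ◇

Third, we prove a perturbation bound. Its second case shows that an error which only couples large eigenvalues to small ones does far less harm than its norm suggests.

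**Lemma 3** *Let $\hat M=M+F\approx_{\rho,\mu}M$ with $\rho\le1/8$, and let $\Pi=\Pi_\mu(M)$. Let $z$ be $t$-low for $\hat M$. If either $t\le4\mu$ or $\Pi F\Pi=0$, then*

$$z^TMz\le t+6\rho\mu .$$

*If $\Pi F\Pi=0$, then moreover $-6\rho\mu\le\lambda_j(\hat M)-\lambda_j(M)\le3\rho\mu$ for all $j$.*

*Proof:* Let $s=t-z^T\hat Mz\ge0$, so that $z^TMz=t-s-z^TFz$. By (3), $|z|_\mu^2\le\frac87(t+\mu)$. If $t\le4\mu$, then (2) gives $|z^TFz|\le6\rho\mu$, as required.

Now let $t>4\mu$ and $\Pi F\Pi=0$, and put $y=(I-\Pi)z$. Then $|z|_\mu^2\le2t$ and $|y|_\mu^2\le2\mu|y|^2$, so $|z^TFy|\le2\rho\sqrt{\mu t}\,|y|$. Since $z^TFz=2z^TFy-y^TFy$,

$$|z^TFz|\le4\rho\sqrt{\mu t}\,|y|+2\rho\mu. \tag{6}$$

Because $z$ is $t$-low, $|(tI-\hat M)z|^2\le ts$. Therefore

$$\sqrt{ts}\,|y|\ge y^T(tI-\hat M)z\ge\tfrac34t|y|^2-2\rho\sqrt{\mu t}\,|y| ,$$

and so $\sqrt t\,|y|\le\frac43(\sqrt s+2\rho\sqrt\mu)$. Substitute this in (6), and use $\frac{16}3\rho\sqrt{\mu s}\le s+\frac{64}9\rho^2\mu$. We obtain

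$$|z^TFz|\le s+\tfrac{160}9\rho^2\mu+2\rho\mu\le s+5\rho\mu.$$

This proves the first claim. The Courant-Fischer theorem then gives $\lambda_j(M)\le\lambda_j(\hat M)+6\rho\mu$.

For the other direction, let $t=\lambda_j(M)$, and let $z$ be a unit vector spanned by eigenvectors of $M$ with eigenvalues at most $t$. If $t\le2\mu$, then $z^T\hat Mz\le t+3\rho\mu$ by (2). Otherwise $|z|_\mu^2\le 2t$, so (6) holds again, and $z^TMz\le t-t|y|^2/2$. Adding these and maximizing over $|y|$ gives $z^T\hat Mz\le t+8\rho^2\mu+2\rho\mu\le t+3\rho\mu$. ◇

We call $\hat M$ *exact above $\mu$* when $\Pi F\Pi=0$. Low vectors allow the bound to pass through both levels of a sketch.

**Lemma 4** *Let $CC^T\approx_{\rho,\mu}AA^T$ and $W^TW\approx_{\rho,\mu}G$ with $\rho\le1/8$. If $\sigma_{\ell+1}^2(W)\le3\mu$, or if both approximations are exact above $\mu$, then*

$$\|(I-P)A\|_2^2\le\sigma_{\ell+1}^2(W)+12\rho\mu .$$

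*Proof:* Unit vectors in the range of $Q$ are $\sigma_{\ell+1}^2(W)$-low for $W^TW$. Lemma 3 gives $\|CQ\|_2^2\le\sigma_{\ell+1}^2(W)+6\rho\mu$, which is at most $4\mu$ in the first case. By Lemma 1(b), we may apply Lemma 3 again to every unit vector $v$ with $Pv=0$. ◇

Finally, we show that a good description reveals the Gram matrix of $A$ with high accuracy. This is the source of the normalization cost in both lower bounds.

**Lemma 5** *Let $\Gamma=A^TA$ be invertible. If $\|A-AXA^TA\|_2\le\zeta$ and $\zeta^2\le\lambda_{\min}(\Gamma)/4$, then $X$ is invertible and*

$$\|\Gamma^{-1/2}(X^{-1}-\Gamma)\|_2\le2\zeta .$$

*Proof:* Let $N=\Gamma^{1/2}X\Gamma^{1/2}$. The hypothesis says that $\|(I-N)\Gamma^{1/2}\|_2\le\zeta$. Hence $\|I-N\|_2\le1/2$ and $\|N^{-1}\|_2\le2$. The matrix to be bounded equals $N^{-1}(I-N)\Gamma^{1/2}$. ◇

## 5 The Rows That Must Be Read

### 5.1 The Algorithm

The ShiftedSVD algorithm of Figure 2 measures the threshold from $\sigma_{k+1}^2(W)$ instead of from zero. This separates every retained direction from the tail of the spectrum by a gap, and it ensures that $\ell\le k$. The implementation is that of ConstantTimeSVD, with three passes and one SVD of a $w\times c$ matrix.

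> **ShiftedSVD Algorithm**
>
> **Input:** $A$, $k$, $\epsilon$, $c$, $w$.
>
> - Sample $C$ and $W$ as in ConstantTimeSVD, and set $\gamma=\epsilon/100$.
> - Let $\ell=\#\{t:\sigma_t^2(W)\ge\sigma_{k+1}^2(W)+\gamma\|W\|_F^2\}$.
> - Return the top $\ell$ singular values and right singular vectors of $W$.

Figure 2: The ShiftedSVD Algorithm

### 5.2 Analysis of the Sampling Step

We begin with the unmodified algorithm. In the next two theorems, $K$ is a sufficiently large absolute constant.

**Theorem 2** *Each of the following holds for* ConstantTimeSVD *with probability at least $0.9$.*

*(a) If $\gamma=\epsilon/100$ and $c,w\ge K/\epsilon^2$, then (1) holds for all $k$ simultaneously.*

*(b) If $\gamma=\epsilon/(100k)$, $c\ge Kk/\epsilon^2$, and $w\ge K(k/\epsilon^2+k\log k/\epsilon)$, then $\|A-TA\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2$.*

*Proof:* Let $E_0=CC^T-AA^T$.

(a) By Theorem 1(a) and Markov's inequality, we may assume $\|E_0\|_F,\|E\|_F\le\gamma/2$. By (4), Lemma 1(c) applies, and $\|Y\|_2^2\le\gamma/4$. Since $\|I-T\|_2\le1$,

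$$\|A-TA\|_2^2\le\|CQ\|_2^2+8\|Y\|_2^2+\|E_0\|_2\le\sigma_{\ell+1}^2(W)+3\gamma\le\sigma_{k+1}^2(A)+5\gamma .$$

(b) By Theorem 1 we may assume $\|E_0\|_F,\|E\|_F\le\epsilon/(60\sqrt k)$ and $W^TW\approx_{1/8,\gamma}G$. By Lemma 2(a), Lemma 1(c) applies and $\|2T-T^2\|_F\le\sqrt k$. Since $\|C\|_F=\|A\|_F$,

$$\|A-TA\|_F^2=\|(I-T)C\|_F^2+\mathbf{Tr}\big((2T-T^2)E_0\big)\le\|CQ\|_F^2+\frac{8\|E\|_F^2}{\gamma}+\sqrt k\,\|E_0\|_F .$$

By (5) and the Hoffman-Wielandt inequality,

$$\|CQ\|_F^2=1-\mathbf{Tr}(\Sigma^2)+\mathbf{Tr}(Z^TEZ)\le\|A-A_k\|_F^2+k\gamma+\sqrt k\,(\|E_0\|_F+2\|E\|_F).$$

The additional terms sum to less than $\epsilon$. ◇

For a single intermediate rank, the shifted threshold gives a better bound.

**Theorem 3** ShiftedSVD *satisfies (1) with probability at least $0.9$ if*

$$c\ge K\,\frac{\log2\bar k}{\bar k\epsilon^2},\qquad w\ge K\left(\frac{\log2\bar k}{\bar k\epsilon^2}+\frac{\bar k}\epsilon\right).$$

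*Proof:* Let $\mu=\sigma_{k+1}^2(A)+\gamma$, $L=\log(2e/\mu)$, and $\rho=\gamma/(20\mu)$. We have $\gamma\le\mu\le\min\{1,2/\bar k\}$. Since $x\log(2e/x)$ increases on $(0,2]$, it follows that $\mu L=O(\log(2\bar k)/\bar k)$. By Theorem 1(b), with probability at least $0.98$,

$$CC^T\approx_{\rho,\mu}AA^T\quad\text{and}\quad W^TW\approx_{\rho',\mu}G,\qquad\text{where }\rho'=K_0\sqrt{L/(\mu w)}\le\rho .$$

Let $\theta=\lambda_{k+1}(G)$. By (2), $\theta$ is within $\gamma/10$ of both $\sigma_{k+1}^2(A)$ and $\sigma_{k+1}^2(W)$. Consequently

$$\theta\le\mu,\qquad \Sigma^2\succeq(\theta+0.9\gamma)I\succeq(\mu/2)I,\qquad \sigma_{\ell+1}^2(W)\le\mu+\gamma/5.$$

Lemmas 4 and 2(d) now give

$$\|A-TA\|_2^2\le\sigma_{k+1}^2(A)+2\gamma+10\|Y\|_2^2. \tag{7}$$

It remains to bound $Y=EZ\Sigma^{-1}$, in which $Z$ depends on $E$. Let $\Pi=\Pi_\theta(G)$, which has rank at most $k$ and depends only on $C$. Split $Z$ as $\Pi Z+(I-\Pi)Z$. Parts (a) and (c) of Lemma 2, applied with $\rho'$, give

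$$\|Y\|_2\le2\|E\,\Pi(G+\mu I)^{-1/2}\|_F+\|E\|_F\cdot\frac{4\rho'\sqrt\mu}{\gamma}.$$

Condition on $C$. By Theorem 1(a), the squares of the two Frobenius norms have expectations at most $\min\{k,1/\gamma\}/w$ and $1/w$. Outside a further event of probability $0.02$, therefore,

$$\|Y\|_2^2=O\left(\frac{\bar k}w+\frac L{w^2\epsilon^2}\right).$$

The first term is $O(\epsilon/K)$. Since $L=O(\log(2/\epsilon))$, the second is $O(\epsilon/K^2)$ provided that

$$w=\Omega\big(K\epsilon^{-3/2}\sqrt{\log(2/\epsilon)}\big).$$

If $\bar k\le\epsilon^{-1/4}$, the first term of the hypothesis on $w$ ensures this. Otherwise the geometric mean of its two terms does. The theorem follows from (7). ◇

The bound on $\|(I-P)A\|_2$ in this proof used only the first term of $w$. The term $\bar k/\epsilon$ is thus entirely the cost of normalization.

### 5.3 A Matching Lower Bound

Any $\tilde H$ with at most $k$ columns, specified by coefficients on the columns of $A$, gives $\tilde H\tilde H^T=AXA^T$ for a known $X$ of rank at most $k$. We allow every such $X$. Our hard inputs are multiples of sign matrices, so all their length-squared distributions are uniform and carry no information.

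**Theorem 4** *Let $\epsilon$ be sufficiently small. Suppose that a randomized algorithm, given any sign matrix $A$, adaptively reads at most $w$ entire rows and returns a matrix $X$ of rank at most $k$. Suppose that with probability at least $0.9$,*

$$\|A-AXA^TA\|_2^2\le\|A-A_k\|_2^2+\epsilon\|A\|_F^2 .$$

*Then $w=\Omega\big(\log(2\bar k)/(\bar k\epsilon^2)+\bar k/\epsilon\big)$.*

*Proof:* We draw the $m$ rows independently from a distribution with a hidden, uniformly random parameter. The algorithm then sees at most $w$ independent samples. We take $m$ so large that the empirical estimates stated below hold with probability at least $0.95$.

In each construction the rows lie in a known subspace. We rescale to $\|A\|_F=1$, adjusting $X$ accordingly, and work in an orthonormal basis of that subspace. Compressing $X$ to the subspace preserves $AXA^T$ and does not increase the rank. Write $\Gamma=A^TA$.

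*The first term.* Let $k\le1/(54\epsilon)$. Fix $2k$ rows of a Hadamard matrix, grouped in $k$ pairs. A set $S$ contains the first row of each pair, except that in at most one pair it contains the second row instead. There are $k+1$ such sets. Each row in $S$ has probability $1/(2k)+8\epsilon$, and each other row has probability $1/(2k)-8\epsilon$.

In the basis of these rows, $\Gamma$ is the diagonal matrix of empirical frequencies. We may assume that each is within $\epsilon$ of its mean. Then $\Gamma$ has condition number at most $2$, and $\sigma_{k+1}^2(A)+\epsilon\le1/(2k)-6\epsilon$.

Suppose that the algorithm succeeds. For $x\in\operatorname{null}(X)$ and $y=\Gamma^{-1}x$, we have $(A-AXA^TA)y=Ay$. Hence $y^T\Gamma y\le(1/(2k)-6\epsilon)|y|^2$, which gives $13|y_S|^2\le3|y_{S^c}|^2$ and so

$$|x_S|^2\le\tfrac{12}{13}|x_{S^c}|^2 .$$

The map $x\mapsto x_{S^c}$ is thus injective on $\operatorname{null}(X)$. That space has dimension at least $k$, so the map is onto. It follows that $j\notin S$ exactly when some $x\in\operatorname{null}(X)$ has $x_j^2>|x|^2/2$. Hence $X$ determines $S$.

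By Fano's inequality, the samples carry information at least $0.2\log(k+1)$. Each of our distributions has $\chi^2$-divergence $O(k\epsilon^2)$ from the one with no exchanged pair, so each sample carries $O(k\epsilon^2)$. Therefore $w=\Omega(\log(2k)/(k\epsilon^2))$.

*The second term.* Let $\bar k\ge32$ and $d=\lfloor\bar k/16\rfloor$. The parameter is $b\in\{\pm\beta\}^d$, where $d\beta^2=200\epsilon$. A row consists of $d$ ones followed by a vector $y$ of $d$ independent signs with mean $b$. Thus $\operatorname{rank}(A)\le d+1\le k$.

Merge the first $d$ coordinates into one, numbered $0$. Then $\Gamma=D^{1/2}\Lambda D^{1/2}$, where $D=\mathbf{diag}(\frac12,\frac1{2d}I_d)$ and $\Lambda$ is the empirical second moment matrix of $(1,y)$. The expectation of $\Lambda$ is within $|b|+|b|^2$ of $I$ in spectral norm. We may therefore assume that $\frac12I\preceq\Lambda\preceq2I$, and that the empirical mean $\bar y$ satisfies $|\bar y-b|^2\le\epsilon$.

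Now $\lambda_{\min}(\Gamma)\ge1/(4d)\ge4\epsilon$, so on success Lemma 5 applies with $\zeta^2=\epsilon$. Apply its conclusion to the coordinate vector $e_0$, using $\Gamma^{-1}\succeq\frac12D^{-1}$ and $\Gamma_{j0}=\bar y_j/(2\sqrt d)$. This gives

$$\sum_{j=1}^d\big(2\sqrt d\,(X^{-1})_{j0}-\bar y_j\big)^2\le16\epsilon .$$

Thus $X$ determines $b$ to within squared distance $25\epsilon$, and so determines all but $d/8$ of its signs. By Fano's inequality, the samples carry information $\Omega(d)$. Each carries at most $d\beta^2=200\epsilon$, by comparison with uniform signs. Therefore $w=\Omega(\bar k/\epsilon)$.

When either construction is unavailable, the term supplied by the other dominates up to a constant factor. ◇

## 6 The Rows That Must Be Kept

### 6.1 The Algorithm

By Theorem 4, a sketch that serves all ranks cannot be found by reading $o(1/\epsilon^2)$ rows. We now show that most of the rows read can afterwards be discarded. The ThinnedSVD algorithm of Figure 3 applies one subroutine twice. The subroutine makes the error small in a regularized sense, and makes it exactly zero on two blocks of the eigenbasis.

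> **Thin Subroutine**
>
> **Input:** $B$ with $\|B\|_F=1$, and $0<\gamma\le1$. Let $M=BB^T$, $\Pi_\theta=\Pi_\theta(M)$, and $\rho=\gamma^{1/4}/8$.
>
> **Output:** a matrix $\hat B$ of $O(\gamma^{-3/2})$ rescaled columns of $B$, computed by Lemma 7, such that with $F=\hat B\hat B^T-M$:
>
> - (i) $\hat B\hat B^T\approx_{\rho,\gamma}M$ and $\mathbf{Tr}(F)=0$;
> - (ii) $\Pi_{\gamma^{3/4}}F\,\Pi_{\gamma^{3/4}}=0$;
> - (iii) $\Pi_{\sqrt\gamma}\,F\,\Pi_{\gamma/2}=0$.
>
> **ThinnedSVD Algorithm**
>
> - Set $\gamma=\epsilon/100$, $C=\mathrm{Thin}(A,\gamma)$, and $W^T=\mathrm{Thin}(C^T,\gamma)$.
> - For any requested $k$, choose $\ell$ by (5) and return $Z$ and $\Sigma$.

Figure 3: The ThinnedSVD Algorithm

### 6.2 Analysis of the Implementation and Running Time

We implement Thin by repeated partial coloring.

**Lemma 6** *Let $\sum_{i=1}^Nv_iv_i^T\preceq2I$ have trace at most $D$, where $1\le D\le N/2$. Let $\mathcal L\subseteq\mathbb R^N$ be a subspace of codimension at most $N/8$. In polynomial time one can find $y\in\mathcal L\cap[-1,1]^N$, with at least $N/2$ coordinates equal to $\pm1$, such that*

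$$\Big\|\sum_iy_iv_iv_i^T\Big\|_2\le80\sqrt{D/N}.$$

*Proof:* Let $\alpha=D/N$ and $F(y)=(80\sqrt\alpha)^{-1}\sum_iy_iv_iv_i^T$. Starting from $y=0$, we maintain $y\in\mathcal L\cap[-1,1]^N$ and $\|F(y)\|_2<1$, while increasing

$$\Phi(y)=\alpha|y|^2+\log\det(I-F(y))+\log\det(I+F(y)).$$

We have $\Phi(0)=0$ and $\Phi\le D$. Write $F=F(y)$ and $U=(I-F^2)^{-1}$. While more than $N/2$ coordinates lie in $(-1,1)$, we take one of two steps.

*Shrinking.* If $\mathbf{Tr}(U-I)>2D$, multiply $y$ by $\sqrt{1-1/(2D)}$. This multiplies $\det(I-F^2)$ by $\det(I+(U-I)/(2D))>2$, and lowers $\alpha|y|^2$ by at most $1/2$. Hence $\Phi$ gains at least $1/6$.

*Moving.* Otherwise $\sum_iv_i^TUv_i\le D+2\,\mathbf{Tr}(U-I)\le5D$. So the set $J$ of indices with $|y_i|<1$ and $v_i^TUv_i\le20\alpha$ has at least $N/4$ elements. Consider the quadratic form

$$\kappa(z)=\sum_\pm\big\|(I\pm F)^{-1/2}F(z)(I\pm F)^{-1/2}\big\|_F^2 .$$

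Since $(I+F)^{-1}+(I-F)^{-1}=2U$, each $i\in J$ has $\kappa(e_i)\le(40\alpha)^2/(6400\alpha)=\alpha/4$. The space $\mathcal L\cap\mathbb R^J$ has dimension at least $|J|/2$, so it contains a unit vector $z$ with $\kappa(z)\le\alpha/2\le1/4$.

Choose the sign of $z$ so that the derivative of $\Phi$ along $z$ is nonnegative. For $0\le t\le1$, the bound on $\kappa(z)$ keeps $\|F(y+tz)\|_2<1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\Phi(y+tz)\ge\Phi(y)+t^2(\alpha-\kappa(z))\ge\Phi(y)+\alpha t^2/2 .$$

Move by the largest $t\le1$ that stays in the cube.

There are at most $6D$ shrinking steps and at most $2N$ moves with $t=1$. Every other move fixes a coordinate at $\pm1$ until the next shrinking step. The process therefore stops after $O(DN)$ steps. ◇

**Lemma 7** *Let $\sum_iv_iv_i^T\preceq I$ have trace at most $D$, where $D\ge1$, and let $0<\rho\le1$. Given $r$ linear functionals, one can find in polynomial time weights $s_i\ge0$, of which $O(r+D/\rho^2)$ are nonzero, such that the functionals vanish on $s-\mathbf 1$ and*

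$$\Big\|\sum_i(s_i-1)v_iv_i^T\Big\|_2\le\rho .$$

*Proof:* Add the functional $x\mapsto\sum_ix_i|v_i|^2$, which keeps the trace fixed. Let $N_0=\max\{8(r+1),600^2D/\rho^2\}$, and start from $s=\mathbf 1$.

While the support of $s$ has size $N>N_0$, apply Lemma 6 to the vectors $\sqrt{s_i}\,v_i$ on that support, requiring the functionals to vanish on $(s_iy_i)_i$. Negate $y$ if necessary, so that at least $N/4$ coordinates equal $-1$. Then replace $s_i$ by $s_i(1+y_i)$.

Each round keeps at most three quarters of the support. The accumulated error is therefore always at most $80\sqrt{D/N_0}\,/(1-\sqrt{3/4})\le\rho$. In particular the weighted sum stays below $2I$, as Lemma 6 requires. ◇

To implement Thin, let $v_i$ be the columns of $(M+\gamma I)^{-1/2}B$, and take $D=1/\gamma$. Then $D/\rho^2=64\gamma^{-3/2}$. The trace condition, (ii), and (iii) impose at most $1$, $\gamma^{-3/2}$, and $2\gamma^{-3/2}$ linear equations. Lemma 7 thus returns $O(\gamma^{-3/2})$ columns.

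### 6.3 Analysis of the Selection Step

**Theorem 5** ThinnedSVD *runs in deterministic polynomial time and returns a sketch with $c,w=O(\epsilon^{-3/2})$. This sketch satisfies (1) for all $k$, and $|\sigma_t^2(W)-\sigma_t^2(A)|\le\epsilon\|A\|_F^2$ for all $t$.*

*With probability at least $0.9$, a sketch with the same properties can be found in three passes, using additional space and time polynomial in $1/\epsilon$.*

*Proof:* *The subspace.* Let $\mu=\gamma^{3/4}\ge\gamma$, so that $\rho\mu=\gamma/8$. By (i) and (ii), both levels satisfy $\approx_{\rho,\mu}$ and are exact above $\mu$. Two applications of Lemma 3 give

$$-12\rho\mu\le\sigma_t^2(W)-\sigma_t^2(A)\le6\rho\mu.$$

By (5), $\sigma_{\ell+1}^2(W)\le\sigma_{k+1}^2(W)+\gamma$. Lemma 4 then gives

$$\|(I-P)A\|_2^2\le\sigma_{k+1}^2(A)+\gamma+18\rho\mu=\sigma_{k+1}^2(A)+\tfrac{13}4\gamma .$$

*The normalization.* We now use Lemma 2 with $\gamma$ in the role of $\mu$, and write $\Pi_\theta=\Pi_\theta(G)$. Part (b) gives

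$$\|(I-\Pi_{\sqrt\gamma})Y\|_2^2\le8\rho^2\sqrt\gamma=\gamma/8 .$$

By (iii), the rest of $Y$ factors as

$$\Pi_{\sqrt\gamma}Y=\big[\Pi_{\sqrt\gamma}E(I-\Pi_{\gamma/2})\big]\big[(I-\Pi_{\gamma/2})Z\Sigma^{-1}\big].$$

The first factor has norm at most $\rho\sqrt{3\gamma}$, by (2). The second has norm at most $5\rho/\sqrt\gamma$, by Lemma 2(c) with $\theta=g=\gamma/2$. Hence $\|Y\|_2^2\le\gamma/8+75\rho^4\le\gamma/6$. Lemma 2(d) yields

$$\|A-TA\|_2^2\le\sigma_{k+1}^2(A)+6\gamma. \tag{8}$$

*Three passes.* Sample a sketch $(C_0,W_0)$ as in ConstantTimeSVD, with $c_0=O(1/\gamma^2)$ columns and $O(1/\delta^2)$ rows. Here $\delta$ is a sufficiently small constant times $\gamma^3/c_0^2$. By Theorem 1(a), with probability at least $0.9$,

$$\|AA^T-C_0C_0^T\|_2\le\gamma,\qquad \|C_0^TC_0-W_0^TW_0\|_2\le\delta.$$

Run ThinnedSVD on $W_0$ in memory, obtaining $(W_0R,W)$. Return $(C_0R,W)$, which is a sketch of $A$. The claim about singular values follows from Weyl's inequality.

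The columns of $C_0$ have squared length $1/c_0$, so those of $W_0$ have squared length at least $1/(2c_0)$. Since $\|W_0R\|_F=1$, we get $\|R\|_2^2\le2c_0$. Thus $X=RZ\Sigma^{-2}Z^TR^T$ has norm at most $2c_0/\gamma$. For any $B$ with Gram matrix $\Gamma\preceq I$,

$$\|B-BXB^TB\|_2^2=\|(I-\Gamma X)\Gamma(I-X\Gamma)\|_2,\qquad\|BXB^T\|_2=\|X^{1/2}\Gamma X^{1/2}\|_2 .$$

Both quantities are $O(c_0^2/\gamma^2)$-Lipschitz in $\Gamma$. We may therefore transfer (8) and Lemma 2(a) from $B=W_0$ to $B=C_0$. For $T=C_0XC_0^T$ this gives $0\preceq T\preceq2I$ and $\|(I-T)C_0\|_2^2\le\sigma_{k+1}^2(W_0)+7\gamma$. Since $\|I-T\|_2\le1$, we conclude that $\|A-TA\|_2^2\le\sigma_{k+1}^2(A)+10\gamma$. ◇

### 6.4 A Matching Lower Bound

The hard input is, apart from a few extra rows, a signed incidence matrix of an unbalanced complete bipartite graph.

**Theorem 6** *Let $\epsilon$ be sufficiently small.*

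*(a) For every $k\ge16$ there is a matrix $A$ such that any sketch satisfying (1), with any choice of $\ell$, has $w=\Omega(\bar k\min\{\bar k,\epsilon^{-1/2}\})$. For $k\ge1/\epsilon$ this is $\Omega(\epsilon^{-3/2})$.*

*(b) There is a matrix $A$ of rank at most $1/\epsilon$ with the following property. If a sketch and a function $f:\mathbb R\to\mathbb R$, both allowed to depend on $A$, satisfy*

$$\|A-Cf(W^TW)C^TA\|_2^2\le\epsilon\|A\|_F^2,$$

*then $w=\Omega(\epsilon^{-3/2}/\log(1/\epsilon))$.*

*Proof:* Let

$$p=\lfloor\bar k/16\rfloor,\qquad q=\min\{p,\lfloor(384\epsilon)^{-1/2}\rfloor\},\qquad n=p+q\le\bar k.$$

Denote the coordinate vectors of $\mathbb R^n$ by $e_1,\dots,e_q,e'_1,\dots,e'_p$. Given $s\in\{\pm1\}^{q\times p}$, let $A$ have the $pq$ *edge rows* $e_i+s_{ij}e'_j$, together with the rows $\sqrt p\,e_i$ and $\sqrt q\,e'_j$. With $\Gamma=A^TA$ and $D=\mathbf{diag}(pI_q,qI_p)$, we have

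$$D\preceq\Gamma\preceq3D,\qquad {e'_j}^T\Gamma e_i=s_{ij},\qquad\|A\|_F^2=4pq,\qquad A_k=A .$$

Suppose that $\|A-AXA^TA\|_2^2\le4\epsilon pq$. Since $4\epsilon pq\le q/4$, Lemma 5 applies. Apply its conclusion to $e_i$, and use $\Gamma^{-1}\succeq\frac13D^{-1}$. For every $i$ we get

$$\sum_{j=1}^p\big({e'_j}^TX^{-1}e_i-s_{ij}\big)^2\le3q\cdot16\epsilon pq\le p/8 .$$

Consequently

$$\operatorname{sign}\big({e'_j}^TX^{-1}e_i\big)=s_{ij}\quad\text{for at least }\tfrac78pq\text{ pairs }(i,j). \tag{9}$$

For any sketch we can write $W^TW=R^T\hat\Gamma R$, where $\hat\Gamma=A^TSA$ and $S$ is diagonal with at most $w$ nonzero entries. An off-diagonal entry of $\hat\Gamma$ vanishes unless it corresponds to a selected edge row.

(a) Take any $s$, and let $J=RZ\Sigma^{-1}\in\mathbb R^{n\times\ell}$. Then $T=AXA^T$ with $X=JJ^T$, and $J^T\hat\Gamma J=I_\ell$. The last identity gives $\ell\le n$, and the invertibility of $X$ gives $\ell\ge n$. So $J$ is invertible and $X^{-1}=\hat\Gamma$. By (9), $w\ge\frac78pq$.

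(b) Take $\bar k=1/\epsilon$, and suppose that at most $w$ rows suffice for every $s$. The matrix $W^TW$ has at most $n+1$ distinct eigenvalues, so we may replace $f$ by a polynomial of degree at most $n$. Then $Cf(W^TW)C^T=AXA^T$ with

$$X=f(RR^T\hat\Gamma)\,RR^T,$$

where $RR^T$ is diagonal.

There are at most $(pq+1)^w$ possible sets of selected edges. Fix one. The entries of $X$ are polynomials of degree $O(n)$ in at most $\nu=w+3n+1$ variables: the free entries of $\hat\Gamma$, the diagonal of $RR^T$, and the coefficients of $f$. These polynomials do not depend on $s$.

The signs in (9) are those of $pq$ entries of $\det(X)\operatorname{adj}(X)$, which are polynomials of degree $O(n^2)$. If $\nu>pq$ we are done. Otherwise Warren's theorem bounds the number of sign patterns, over all sets of edges, by $n^{O(w+n)}$.

Each pattern satisfies (9) for at most $2^{0.55pq}$ matrices $s$, and all $2^{pq}$ must be covered. Hence $(w+n)\log n=\Omega(pq)$. Since $n\le1/\epsilon$ and $pq=\Omega(\epsilon^{-3/2})$, the claim follows. ◇

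## 7 Discussion and Conclusion

Drineas, Kannan, and Mahoney observed that their constant time algorithm is within polynomial factors of optimal for the Frobenius norm. Theorem 2 shows that in that norm its second level of sampling costs essentially no more than its first.

For the spectral norm we now have sharp answers. With a shifted threshold, the algorithm reads an optimal number of rows for every $k$, up to a constant factor. The smallest submatrix that can serve every rank has side $\Theta(\epsilon^{-3/2})$, which is polynomially less than the $\Theta(\epsilon^{-2})$ rows needed to find it.

Our lower bounds concern approximations of the form $AXA^TA$, which is the form used in [15, 13]. They do not apply to an algorithm that has the resources to orthonormalize $\tilde H$ exactly, or that returns a different kind of factorization.

Two questions remain open. We have not determined the number of rows that must be kept for a single rank $k$ much smaller than $1/\epsilon$. We also do not know whether the logarithm in Theorem 6(b) can be removed.
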